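# A Short Unconditional Proof of Recovery for Biased OMP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Biased Orthogonal Matching Pursuit (BOMP) recovers a vector in $\mathbb{R}^N$ whose entries, apart from $s$ outliers, share one unknown value. Yan et al. introduced it for distributed outlier detection. Assuming two conjectures, they showed that $As^a\log(N/\delta)$ Gaussian measurements recover a fixed such vector with probability exceeding $1-\delta$, where $A$ and $a$ are absolute constants.

We give a short proof that needs neither conjecture and yields $A=170$ and the best possible exponent $a=1$. Run until its residual vanishes, BOMP succeeds within $9s$ iterations, and within $s+1$ iterations when $N\ge 9s$. The proof uses only elementary facts about Gaussian vectors. It needs no singular value estimate, covering argument or restricted isometry property.

## 1. INTRODUCTION

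Linear measurements suit data that is spread over many machines. Each machine measures its own share, and the sum of the results is a measurement $\mathbf y=\mathbf\Phi_0\mathbf x$ of the aggregate $\mathbf x$. Yan et al. [10] use this to find the few entries of $\mathbf x$ that differ from an unknown common value. Their decoder, BOMP, appends the normalized sum of the columns of $\mathbf\Phi_0$ to the matrix and runs Orthogonal Matching Pursuit (OMP).

The appended column is the obstacle to an analysis. The standard argument for OMP [8] needs a lower bound on the smallest singular value of the correct columns. It also needs the wrong columns to be independent of the correct ones. In BOMP, however, one correct column depends on all the others. Theorem 1 of [10] is therefore conditional on two conjectures, one for each requirement.

Both requirements can be avoided. Subtracting from each wrong column the average of the wrong columns makes it exactly independent of the correct columns. Moreover, while BOMP selects only correct columns, its residual is one of at most $2^{s+1}$ vectors, and the squared length of each is a scaled chi-square variable. So no bound over a whole subspace is needed.

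The contributions are as follows.

- We prove Theorem 1 of [10] unconditionally, with $a=1$, for all $1\le s<N$. The proof consists of two short lemmas and a union bound. The two conjectures are neither used nor proved.
- We show that no exponent $a<1$ is possible.
- We show that $s+1$ iterations suffice, given enough measurements, if $2s+\sqrt N<N$. If $s<N/2$ and $2s+\sqrt N>N$, they can fail even as the number of measurements tends to infinity.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proofs. Section 5 discusses earlier work and credits the ideas taken from it, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Biased Sparse Vectors

Throughout, $1\le s<N$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (biased $s$-sparse).** *A vector $\mathbf x\in\mathbb R^N$ is* biased $s$-sparse *if there are $b\in\mathbb R$ and a set $S\subset\{1,\dots,N\}$ of size $s$ such that $x_j=b$ for all $j\notin S$.*

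We call $b$ the *mode* and $\{i:x_i\ne b\}$ the *outlier set*. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis, and put

$$\mathbf e_0=\frac1{\sqrt N}\sum_{i=1}^N\mathbf e_i,\qquad T=S\cup\{0\},\qquad k=|T|=s+1 .$$

The vectors $\mathbf e_i$, $i\in T$, are linearly independent, and

$$\mathbf x=b\sqrt N\,\mathbf e_0+\sum_{i\in S}(x_i-b)\,\mathbf e_i. \tag{1}$$

### 2.2 Gaussian Measurements

The $M\times N$ matrix $\mathbf\Phi_0$ has i.i.d. $\mathcal N(0,1/M)$ entries. It is almost surely injective on any fixed subspace of dimension at most $M$. We use three further textbook facts.

- **(G1)** If a fixed vector $\mathbf w$ is orthogonal to a fixed subspace $V$, then $\mathbf\Phi_0\mathbf w$ is independent of the restriction of $\mathbf\Phi_0$ to $V$. Its entries are i.i.d. $\mathcal N(0,\|\mathbf w\|^2/M)$.
- **(G2)** A centered Gaussian $g$ of variance at most $\sigma^2$ satisfies $\mathbb P\{|g|\ge t\}\le 2e^{-t^2/(2\sigma^2)}$ for $t\ge0$.
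- **(G3)** The squared length $X$ of the projection of a standard Gaussian vector onto a fixed $d$-dimensional subspace has law $\chi^2_d$. For $\lambda\ge0$, $\mathbb E\,e^{-\lambda X}=(1+2\lambda)^{-d/2}$.

## 3. ALGORITHM

BOMP works with the columns $\varphi_i=\mathbf\Phi_0\mathbf e_i$, $0\le i\le N$. For $I\subseteq\{0,\dots,N\}$, let $\mathbf r_I$ be the component of $\mathbf y=\mathbf\Phi_0\mathbf x$ orthogonal to $\operatorname{span}\{\varphi_i:i\in I\}$.

> **Algorithm 1: BOMP [10]**
>
> 1. Set $I\leftarrow\emptyset$.
> 2. While $\mathbf r_I\neq0$, add to $I$ the smallest index $i$ that maximizes $|\langle\varphi_i,\mathbf r_I\rangle|$.
> 3. Write $\mathbf y=\sum_{i\in I}z_i\varphi_i$, and set $z_i=0$ for $i\notin I$.
> 4. Return $\hat{\mathbf x}=\sum_i z_i\mathbf e_i$, the mode $\hat b=z_0/\sqrt N$, and the outlier set $\{i:\hat x_i\neq\hat b\}$.

The stopping rule is the one analyzed in [10, Algorithm 2]. Imposing an iteration budget $R$, as in [10, Algorithm 1], changes nothing when the loop ends within $R$ iterations.

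If $\mathbf r_I\ne0$, then $\langle\mathbf y,\mathbf r_I\rangle=\|\mathbf r_I\|^2>0$. Since $\mathbf y$ is a combination of the columns, the maximum in step 2 is then positive. Hence the selected columns are linearly independent. It follows that **BOMP always stops within $\min(M,N)$ iterations, with $\mathbf\Phi_0\hat{\mathbf x}=\mathbf y$.**

## 4. THEORETICAL ANALYSIS

**THEOREM 1.** *Fix a biased $s$-sparse vector $\mathbf x\in\mathbb R^N$ and $0<\delta<1$. Let $\mathbf\Phi_0$ have i.i.d. $\mathcal N(0,1/M)$ entries, where*

$$M\ge170\,s\log(N/\delta).$$

*With probability exceeding $1-\delta$, BOMP returns $\hat{\mathbf x}=\mathbf x$ within $9s$ iterations. If $N\ge9s$, then with probability exceeding $1-\delta$ it returns $\mathbf x$, its mode and its outlier set within $s+1$ iterations.*

Whenever $s<N/2$, the mode can also be read off from the recovered vector as its majority value.

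Call a column *correct* if its index lies in $T$, and *wrong* otherwise. Let $\mathbf\Phi_*$ be the matrix of correct columns. For $I\subseteq T$, put

$$\mu_I=\max_{i\in T}|\langle\varphi_i,\mathbf r_I\rangle| .$$

By (1), $\mathbf y$, $\mathbf r_I$ and $\mu_I$ are functions of $\mathbf\Phi_*$. Until the last step of the proof, we assume that $M>s$ and

$$\gamma:=1-\frac{s+\sqrt N}{N-s}>0 . \tag{2}$$

Condition (2) is equivalent to $2s+\sqrt N<N$, and in particular implies $s<N/2$.

### 4.1 Inner Products with Correct Columns

Let $\mathcal F$ be the family of sets $I\subseteq T$ with $\mathbf x\notin\operatorname{span}\{\mathbf e_i:i\in I\}$. This family is deterministic and contains every $I\subseteq T$ with $\mathbf r_I\neq0$. It has at most $2^k$ members, each of size at most $s$.

**Lemma 1.** *For each $I\in\mathcal F$ there is a random variable $X_I\sim\chi^2_{M-|I|}$ such that*

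$$M\mu_I^2\ \ge\ \frac{X_I}{4k}\,\|\mathbf r_I\|^2 .$$

*Proof.* Let $\mathbf v\ne0$ be the component of $\mathbf x$ orthogonal to $\operatorname{span}\{\mathbf e_i:i\in I\}$. Then $\mathbf r_I$ is the component of $\mathbf\Phi_0\mathbf v$ orthogonal to $\operatorname{span}\{\varphi_i:i\in I\}$. The latter span has dimension $|I|$ almost surely, and by (G1) it is independent of $\mathbf\Phi_0\mathbf v$. So (G3) gives

$$X_I:=M\|\mathbf r_I\|^2/\|\mathbf v\|^2\sim\chi^2_{M-|I|}.$$

By (1), we can write $\mathbf v=\sum_{i\in T}c_i\mathbf e_i$. Since $|2c_0\sum_{i\in S}c_i|\le\sqrt s\,\|\mathbf c\|^2$ and $s<N/2$,

$$\|\mathbf v\|^2=\|\mathbf c\|^2+\frac{2c_0}{\sqrt N}\sum_{i\in S}c_i\ \ge\ \Big(1-\sqrt{s/N}\Big)\|\mathbf c\|^2\ \ge\ \frac{\|\mathbf c\|^2}4 .$$

Therefore

$$\|\mathbf r_I\|^2=\langle\mathbf\Phi_0\mathbf v,\mathbf r_I\rangle\le\mu_I\sum_{i\in T}|c_i|\le2\sqrt k\,\mu_I\|\mathbf v\| .$$

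Squaring and multiplying by $M/(4k\|\mathbf v\|^2)$ gives the claim. ∎

### 4.2 Inner Products with Wrong Columns

**Lemma 2.** *Let $I\subseteq T$ and $j\notin T$. On the event $\mathbf r_I\ne0$,*

$$\mathbb P\big\{|\langle\varphi_j,\mathbf r_I\rangle|\ge\mu_I\ \big|\ \mathbf\Phi_*\big\}\le2\exp\Big(-\frac{\gamma^2M\mu_I^2}{2\|\mathbf r_I\|^2}\Big).$$

*Proof.* Write $\mathbf e_j=\mathbf u+\mathbf w$, where

$$\mathbf u=\frac1{N-s}\sum_{l\notin T}\mathbf e_l=\frac{1}{N-s}\Big(\sqrt N\,\mathbf e_0-\sum_{i\in S}\mathbf e_i\Big).$$

The second expression shows that $|\langle\mathbf\Phi_0\mathbf u,\mathbf r_I\rangle|\le(1-\gamma)\mu_I$. So the event in question forces $|\langle\mathbf\Phi_0\mathbf w,\mathbf r_I\rangle|\ge\gamma\mu_I$.

The vector $\mathbf w$ vanishes on $S$ and its entries sum to zero, so it is orthogonal to $\mathbf e_i$ for every $i\in T$. Also $\|\mathbf w\|^2=1-1/(N-s)\le1$. By (G1), conditionally on $\mathbf\Phi_*$, the variable $\langle\mathbf\Phi_0\mathbf w,\mathbf r_I\rangle$ is a centered Gaussian of variance at most $\|\mathbf r_I\|^2/M$. Apply (G2). ∎

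### 4.3 Success Probability

Let $E$ be the event that BOMP selects a wrong column. We may assume $\mathbf x\ne0$, since otherwise it selects nothing.

Consider the *restricted run*, in which step 2 maximizes over $T$ only. This run is determined by $\mathbf\Phi_*$. It makes at most $k$ selections, each at a set $I\in\mathcal F$, and BOMP agrees with it until the first wrong selection. Hence $E$ requires $|\langle\varphi_j,\mathbf r_I\rangle|\ge\mu_I$ for one of these at most $k$ sets $I$ and some $j\notin T$.

Conditionally on $\mathbf\Phi_*$, these sets are fixed. A union bound with Lemmas 2 and 1 gives

$$\mathbb P\{E\mid\mathbf\Phi_*\}\le2Nk\max_{I\in\mathcal F}e^{-\gamma^2X_I/(8k)}\le2Nk\Big(\sum_{I\in\mathcal F}e^{-\gamma^2X_I/8}\Big)^{1/k}.$$

Take expectations and use the concavity of $t\mapsto t^{1/k}$. By (G3) and $\log(1+\gamma^2/4)\ge\gamma^2/5$,

$$\mathbb P\{E\}\le2Nk\Big(2^k\big(1+\gamma^2/4\big)^{-(M-s)/2}\Big)^{1/k}\le4Nk\exp\Big(-\frac{\gamma^2(M-s)}{10k}\Big). \tag{3}$$

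Outside $E$, BOMP stops within $k=s+1$ iterations. The columns of $\mathbf\Phi_*$ are almost surely linearly independent, so the coefficients $z_i$ are those of (1). Thus the vector, the mode and the outlier set are all exact.

*Proof of Theorem 1.* Suppose first that $N\ge9s$. Then $s+\sqrt N\le 4N/9\le(N-s)/2$, so $\gamma\ge1/2$. We also have $k\le2s$, $4Nk<N^2$ and $M-s\ge160\,s\log(N/\delta)$. By (3),

$$\mathbb P\{E\}<N^2e^{-2\log(N/\delta)}=\delta^2<\delta .$$

Suppose instead that $N<9s$. Then $M\ge170\,s\log2>N$, so $\mathbf\Phi_0$ is almost surely injective. By Section 3, BOMP stops within $N<9s$ iterations with $\mathbf\Phi_0\hat{\mathbf x}=\mathbf\Phi_0\mathbf x$. Hence $\hat{\mathbf x}=\mathbf x$. ∎

### 4.4 Limits of the Guarantee

The following two observations are not needed for Theorem 1. Both assume $s<N/2$. They use the fact that a representation $\mathbf x=\sum_{i=0}^Nz_i\mathbf e_i$ is determined by $\beta=z_0/\sqrt N$, through $z_i=x_i-\beta$.

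**The exponent.** If $\mathbf x$ has exactly $s$ outliers, every representation has at least $s$ nonzero coefficients. BOMP selects at most $M$ columns, so recovery requires $M\ge s$. Taking $N=3s$, $\delta=1/2$ and $s\to\infty$ rules out every $a<1$.

**The number of iterations.** By (3), $s+1$ iterations suffice whenever $2s+\sqrt N<N$ and $M\ge C\gamma^{-2}s\log(N/\delta)$, for an absolute constant $C$.

Now suppose $2s+\sqrt N>N$, for example $N=3$ and $s=1$. Choose $t\in(0,1)$ with $0<N-s-ts<\sqrt N$, and let $\mathbf x$ equal $-t$ on $S$ and $1$ elsewhere. As $M\to\infty$, the law of large numbers gives $\langle\varphi_i,\mathbf y\rangle\to\langle\mathbf e_i,\mathbf x\rangle$ in probability. This limit equals $1$ for $i\notin T$ and has absolute value below $1$ for $i\in T$. So the first selection is wrong with probability tending to one.

After a wrong selection, recovery takes at least $s+2$ iterations in total:

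- If $\beta=1$, all $s+1$ indices of $T$ are needed in addition to the wrong one.
- If $\beta\neq1$, all $N-s\ge s+1$ indices outside $T$ are needed. So is at least one index of $T$, because $\mathbf x$ does not vanish on $S$.

Hence, whatever $A$ and $a$ are, the recovery theorem cannot hold for all $s<N/2$ with a budget of $s+1$ iterations.

## 5. RELATED WORK

### 5.1 Recovery with an Unknown Bias

The algorithm and the recovery statement are due to Yan et al. [10]. Their proof assumes the Near-Isometric Transformation and Near-Independent Inner Product conjectures. The exponent $a$ comes from the second, which they test numerically with $a=1.1$. Lemmas 1 and 2 take over the roles of the two conjectures. Chen and Zhang [2] note the lack of a rigorous analysis of BOMP and handle the bias with different, hashing-based sketches. We know of no earlier unconditional proof written for BOMP.

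### 5.2 OMP with Random Measurements

The outline of our proof is that of Tropp and Gilbert [8], who treat independent columns. The restricted run is their idea, and Fletcher and Rangan [4] call it the genie algorithm. Both papers control the correct columns through the smallest singular value of $\mathbf\Phi_*$. Lemma 1 and the sum over $\mathcal F$ replace that ingredient. The inequality $\|\mathbf r_I\|^2\le\mu_I\sum|c_i|$ in Lemma 1 is a standard device in greedy approximation [3].

Lemma 2 rests on the classical independence of a Gaussian sample mean from the deviations about it. It is a special case of regressing a wrong column on the correct ones, which Wainwright [9] used for the Lasso. The number $1-\gamma$ is the irrepresentability constant of the set $T$, or equivalently the quantity in Tropp's exact recovery condition [7] for the vectors $\mathbf e_i$.

The closest result for dependent columns is Joseph's analysis of OMP with correlated Gaussian designs [5]. It allows noise, uses a threshold stopping rule, and relies on eigenvalue bounds for the correct columns. In the arXiv version, its Gaussian theorem assumes pairwise correlations below $1/(2k)$, which here would restrict $s$ to $O(\sqrt N)$.

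### 5.3 Uniform Guarantees

General results on OMP offer two other routes. Coherence arguments [7] lead to a number of measurements quadratic in $s$, and so give only $a=2$. Alternatively, Rauhut, Schnass and Vandergheynst [6] prove restricted isometry bounds for a Gaussian matrix times a dictionary, using the covering argument of [1]. For $s$ below a small multiple of $N$, these can be combined with Zhang's theorem [11] on OMP run for $O(s)$ iterations. That route gives a guarantee for all vectors at once, which Theorem 1 does not. However, it rests on two substantial results and does not give termination in $s+1$ iterations.

## 6. CONCLUSIONS

BOMP recovers a fixed biased $s$-sparse vector from $O(s\log(N/\delta))$ Gaussian measurements with probability exceeding $1-\delta$, and no conjecture is needed to prove it. Centering the wrong columns removes the dependence created by the bias column. Counting the possible residuals removes the need for random matrix estimates.
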